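# A short proof of the subdifferential formula for the Moreau envelope under a uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper, quadratically minorized function on a normed space with uniformly Gâteaux differentiable norm. For indices below the threshold set by the minorant, Jourani, Thibault and Zagrodny computed the directional derivatives and the Clarke subdifferential of the Moreau envelope of $f$ from approximate proximal points. Their theorem is proved here, under its original hypotheses, from a single supergradient inequality. The same inequality gives the local Lipschitz continuity of the envelope and both bounds on its difference quotients.

*Keywords:* Moreau envelope; Uniformly Gâteaux differentiable norm; Clarke subdifferential; Directional derivative; Supergradient

## 1. Introduction

The regularization studied in this note goes back to J.J. Moreau [10], who showed that it turns a proper lower semicontinuous convex function on a Hilbert space into a function of class $C^1$. For a function $f$ on a normed space $X$ and an index $\lambda>0$, the *Moreau envelope* is
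$$
e_\lambda f(x):=\inf_{z\in X}\Big[f(z)+\frac1{2\lambda}\|x-z\|^2\Big].
$$
Without convexity it need not be differentiable, and one asks instead for its one-sided derivatives and its subdifferential.

For extrema of smooth families over a compact parameter set, the classical answers are due to J.M. Danskin [6] and F.H. Clarke [4]. Moreau envelopes on Euclidean spaces are treated by R.T. Rockafellar and R.J.-B. Wets [13, Example 10.32]. In Banach spaces, L. Zajíček [15] linked the existence of one-sided derivatives of distance functions to the uniform Gâteaux differentiability of the norm, and in [16] he studied infima of more general families of smooth functions. For such norms, J.M. Borwein, S.P. Fitzpatrick and J.R. Giles [1] proved that the negative of the distance to a closed set is Clarke regular outside that set. R. Cibulka and M. Fabian [3] then described the Clarke subdifferential of the Moreau envelope when the infimum is attained at a dense set of points.

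A. Jourani, L. Thibault and D. Zagrodny [9, Theorem 3.2] removed the attainment assumption. For a uniformly Gâteaux differentiable norm, a proper quadratically minorized $f$ and small $\lambda$, they expressed the directional derivatives and the Clarke subdifferential of $e_\lambda f$ at $x$ through a set $E(x)$ of weak\* limits of gradients taken at approximate minimizers. Their theorem requires neither completeness of $X$ nor semicontinuity of $f$. For later work on subdifferentials of regularized functions, see [11].

The purpose of this note is to give a simpler proof of that theorem, restated below as Theorem 3.1. The proof in [9] establishes the Lipschitz property first, and then bounds the difference quotients from below and from above by two different constructions of minimizing sequences. We replace these three arguments by one inequality,
$$
e_\lambda f(w+k)\leqslant e_\lambda f(w)+\langle u^*,k\rangle+\rho(k)\qquad (u^*\in E(w),\ k\in X), \tag{1.1}
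$$
in which $\rho(th)=o(t)$ for each $h$, and the same $\rho$ serves for all $w$ near $x$. At $w=x$ it gives the lower bound. At the neighbouring points it gives the Lipschitz property and the upper bound, because the definition of $E$ already makes $w\mapsto E(w)$ locally bounded and weak\* upper semicontinuous.

Arguing from a one-sided expansion with a locally uniform remainder is an idea borrowed from the finite-dimensional theories of weakly convex functions (E.A. Nurminskii [12]) and semiconcave functions (see [2, Chapter 3]). Weak\* limits over almost active indices are familiar in convex analysis from M. Valadier [14]; see also [5]. What we add is the observation that the sets of [9] satisfy (1.1), and that the whole theorem follows from this.

## 2. Preliminaries

Throughout, $X$ is a real normed space with dual $X^*$. We leave aside the trivial case $X=\{0\}$. For a function $g$ which is Lipschitz near $x$, the Clarke derivative and the lower Dini derivative are
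$$
g^o(x;h)=\limsup_{w\to x,\ t\downarrow0}\frac{g(w+th)-g(w)}t,\qquad
d^-g(x;h)=\liminf_{t\downarrow0}\frac{g(x+th)-g(x)}t .
$$
The subdifferentials $\partial_Cg(x)$ and $\partial^-g(x)$ consist of the $x^*\in X^*$ majorized on $X$ by $g^o(x;\cdot)$ and by $d^-g(x;\cdot)$, respectively.

We use two theorems of functional analysis, both valid without completeness. By the Banach–Alaoglu theorem, the closed balls of $X^*$ are weak\* compact. By the separation theorem, the weak\* closed convex hull of a nonempty set $S\subset X^*$ is
$$
\overline{\mathrm{co}}^*S=\Big\{x^*\in X^*:\ \langle x^*,h\rangle\leqslant\sup_{u^*\in S}\langle u^*,h\rangle\ \text{ for all }h\in X\Big\}. \tag{2.1}
$$

Suppose that the norm is Gâteaux differentiable off the origin. Then $\frac12\|\cdot\|^2$ has a Gâteaux derivative $J(v)$ at every $v\in X$, which is also its only subgradient there. One has $\|J(v)\|=\|v\|$ and $J(rv)=rJ(v)$ for real $r$. The norm is *uniformly Gâteaux differentiable* (see [7]) if, for each $h\in X$,
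$$
\omega_h(s):=\sup_{\|u\|=1,\ 0<\tau\leqslant s}\left|\frac{\|u+\tau h\|-1}{\tau}-\langle J(u),h\rangle\right|\longrightarrow0\quad\text{as }s\downarrow0 .
$$
Note that $\omega_h$ is nondecreasing and bounded by $2\|h\|$.

Given $\lambda>0$, write $q:=\frac1{2\lambda}\|\cdot\|^2$ and $q':=\lambda^{-1}J$. Uniform differentiability enters the proof only through the next lemma. It is a version of [9, Remark 3.2] for balls instead of annuli.

**Lemma 2.1.** *Let the norm of $X$ be uniformly Gâteaux differentiable, let $R>0$, and put*
$$
\rho(k):=\sup_{\|v\|\leqslant R}\big[q(v+k)-q(v)-\langle q'(v),k\rangle\big],\qquad k\in X .
$$
*Then $\rho(0)=0$, $\rho$ is Lipschitz on bounded sets, and $\lim_{t\downarrow0}\rho(th)/t=0$ for every $h\in X$.*

**Proof.** As a function of $k$, each bracket vanishes at $0$ and has a Gâteaux derivative of norm at most $(2R+\|k\|)/\lambda$. This gives the first two assertions.

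Let $v=ru$ with $\|u\|=1$ and $0<r\leqslant R$. For $t>0$ put $d:=\|v+th\|-r$. Then
$$
\|v+th\|^2-\|v\|^2-2t\langle J(v),h\rangle
=d^2+2r\big(d-t\langle J(u),h\rangle\big)
\leqslant t^2\|h\|^2+2tr\,\omega_h(t/r).
$$
The product $r\omega_h(t/r)$ is at most $2\|h\|\sqrt t$ if $r\leqslant\sqrt t$, and at most $R\,\omega_h(\sqrt t)$ otherwise. For $v=0$ the left side equals $t^2\|h\|^2$. Hence
$$
0\leqslant 2\lambda\,\rho(th)/t\leqslant t\|h\|^2+4\|h\|\sqrt t+2R\,\omega_h(\sqrt t)\longrightarrow0 .\qquad\square
$$

## 3. Subdifferential properties of the Moreau envelope

We work under the hypotheses of [9, Theorem 3.2]:

**(H)** The norm of $X$ is uniformly Gâteaux differentiable and $Q$ is a dense subset of $X$. The function $f:X\to\mathbb R\cup\{+\infty\}$ is not identically $+\infty$ and satisfies
$$
f(z)\geqslant-\alpha\|z\|^2-\beta\|z\|+\gamma\quad\text{for all }z\in X,
$$
where $\alpha,\beta\geqslant0$ and $\gamma\in\mathbb R$. The index satisfies $0<\lambda<\frac1{2\alpha}$, with $\frac1{2\alpha}=+\infty$ if $\alpha=0$.

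Write $e:=e_\lambda f$. For $x\in X$ and $\varepsilon>0$ define
$$
\begin{aligned}
M_\varepsilon(x)&:=\{(y,z)\in Q\times X:\ \|y-x\|\leqslant\varepsilon,\ \ f(z)+q(y-z)\leqslant e(x)+\varepsilon\},\\
K_\varepsilon(x)&:=\mathrm{cl}_{w^*}\{q'(y-z):\ (y,z)\in M_\varepsilon(x)\},\\
E(x)=E_{\lambda,Q}f(x)&:=\bigcap_{\varepsilon>0}K_\varepsilon(x).
\end{aligned}
$$
The sets $M_\varepsilon(x)$ and $K_\varepsilon(x)$ shrink as $\varepsilon\downarrow0$. In the notation of [9], $K_\varepsilon(x)$ is the weak\* closure of $A(f,x,\lambda,\varepsilon,Q)$, so $E_{\lambda,Q}f(x)$ has the same meaning as there.

We first record what follows directly from these definitions.

**Proposition 3.1.** *Assume* (H). *Then $e$ is real-valued, and the following hold for every $x\in X$.*

(a) *There is $R>0$ such that $\|y-z\|\leqslant R$ for all $(y,z)\in M_1(x)$.*

(b) *The sets $K_\varepsilon(x)$, $0<\varepsilon\leqslant1$, and $E(x)$ are nonempty, weak\* compact and bounded in norm by $R/\lambda$. For every $h\in X$,*
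$$
\max_{u^*\in E(x)}\langle u^*,h\rangle=\inf_{0<\varepsilon\leqslant1}\ \max_{u^*\in K_\varepsilon(x)}\langle u^*,h\rangle. \tag{3.1}
$$

(c) *For $\varepsilon>0$, the set $U_\varepsilon(x):=\{w:\|w-x\|<\varepsilon,\ e(w)<e(x)+\varepsilon\}$ is a neighbourhood of $x$. If $w\in U_\varepsilon(x)$, then $M_\eta(w)\subset M_\varepsilon(x)$ for all small $\eta>0$, and hence $E(w)\subset K_\varepsilon(x)$.*

**Proof.** (a) Since $f$ is proper, $e(x)<+\infty$. If $\|y-x\|\leqslant1$, then with $r:=\|y-z\|$ and $c:=\|x\|+1$ we have
$$
f(z)+q(y-z)\geqslant\frac{r^2}{2\lambda}-\alpha(r+c)^2-\beta(r+c)+\gamma .
$$
The right side is a quadratic polynomial in $r$ with positive leading coefficient. This gives both $e(x)>-\infty$ and (a).

(b) Choose $z$ with $f(z)+q(x-z)<e(x)+\varepsilon$. Then $(y,z)\in M_\varepsilon(x)$ for every $y\in Q$ close enough to $x$, so $K_\varepsilon(x)\neq\emptyset$. The norm bound and the compactness follow from (a) and the Banach–Alaoglu theorem. Let $m$ be the right side of (3.1). The weak\* compact sets $\{u^*\in K_\varepsilon(x):\langle u^*,h\rangle\geqslant m\}$, $0<\varepsilon\leqslant 1$, are nonempty and nested, so they have a common point. Thus $E(x)\ne\emptyset$ and the left side of (3.1) is at least $m$. The reverse inequality holds because $E(x)\subset K_\varepsilon(x)$.

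(c) As an infimum of continuous functions, $e$ is upper semicontinuous, so $U_\varepsilon(x)$ is open. The inclusion $M_\eta(w)\subset M_\varepsilon(x)$ holds as soon as $\|w-x\|+\eta\leqslant\varepsilon$ and $e(w)+\eta\leqslant e(x)+\varepsilon$. $\square$

We come to the inequality announced in the introduction.

**Proposition 3.2.** *Assume* (H) *and let $x\in X$. Take $R$ from Proposition* 3.1(a) *and the corresponding $\rho$ from Lemma* 2.1. *Then*
$$
e(w+k)\leqslant e(w)+\langle u^*,k\rangle+\rho(k)\quad\text{for all }w\in U_1(x),\ u^*\in E(w),\ k\in X. \tag{3.2}
$$

**Proof.** Fix $w$, $u^*$ and $k$, and let $\eta\in\,]0,1]$ be so small that $M_\eta(w)\subset M_1(x)$. For $(y,z)\in M_\eta(w)$ put $y^*:=q'(y-z)$ and $k':=w+k-y$. Then $\|y-z\|\leqslant R$ and $\|k'-k\|\leqslant\eta$, so
$$
\begin{aligned}
e(w+k)&\leqslant f(z)+q(y-z+k')\\
&\leqslant f(z)+q(y-z)+\langle y^*,k'\rangle+\rho(k')\\
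&\leqslant e(w)+\langle y^*,k\rangle+\rho(k)+(1+R/\lambda+\ell)\,\eta,
\end{aligned}
$$
where $\ell$ is a Lipschitz constant of $\rho$ on the closed ball of radius $1$ about $k$. The inequality between the first and last members is a weak\* closed condition on $y^*$. It therefore holds on $K_\eta(w)$, and in particular at $u^*$. Let $\eta\downarrow0$. $\square$

**Theorem 3.1** (Jourani, Thibault and Zagrodny [9, Theorem 3.2]). *Assume* (H). *Then $e_\lambda f$ is locally Lipschitz, and for all $x,h\in X$*
$$
\begin{aligned}
d^-(-e_\lambda f)(x;-h)&=\lim_{t\uparrow0}\frac{e_\lambda f(x+th)-e_\lambda f(x)}t=(e_\lambda f)^o(x;h)\\
&=\max_{u^*\in E_{\lambda,X}f(x)}\langle u^*,h\rangle=\max_{u^*\in E_{\lambda,Q}f(x)}\langle u^*,h\rangle,
\end{aligned} \tag{3.3}
$$
$$
\lim_{t\downarrow0}\frac{e_\lambda f(x+th)-e_\lambda f(x)}t=\min_{u^*\in E_{\lambda,X}f(x)}\langle u^*,h\rangle=\min_{u^*\in E_{\lambda,Q}f(x)}\langle u^*,h\rangle, \tag{3.4}
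$$
$$
\partial_C(e_\lambda f)(x)=\overline{\mathrm{co}}^*E_{\lambda,X}f(x)=\overline{\mathrm{co}}^*E_{\lambda,Q}f(x)=-\partial^-(-e_\lambda f)(x). \tag{3.5}
$$

**Proof.** Fix $x$, take $R$ and $\rho$ as in Proposition 3.2, and put $\sigma(h):=\max_{u^*\in E(x)}\langle u^*,h\rangle$. Let $0<\varepsilon\leqslant1$ and $w\in U_\varepsilon(x)$. By Proposition 3.1, $E(w)$ is a nonempty subset of $K_\varepsilon(x)$. So (3.2) gives
$$
e(w+k)-e(w)\leqslant\max_{u^*\in K_\varepsilon(x)}\langle u^*,k\rangle+\rho(k)\quad\text{for all }k\in X. \tag{3.6}
$$

Take $\varepsilon=1$ in (3.6), and let $L$ be a Lipschitz constant of $\rho$ on the ball of radius $2$ about $0$. We get $e(w')-e(w)\leqslant(R/\lambda+L)\|w'-w\|$ for all $w,w'\in U_1(x)$. Thus $e$ is Lipschitz near $x$.

Next take $k=th$ in (3.6), divide by $t$, and let $w\to x$ and $t\downarrow0$. Lemma 2.1 gives $e^o(x;h)\leqslant\max_{u^*\in K_\varepsilon(x)}\langle u^*,h\rangle$. Hence $e^o(x;h)\leqslant\sigma(h)$ by (3.1).

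Finally, (3.2) with $w=x$ and $k=-th$ gives $t\sigma(h)\leqslant e(x)-e(x-th)+\rho(-th)$ for $t>0$. Therefore
$$
\sigma(h)\leqslant\liminf_{t\downarrow0}\frac{e(x)-e(x-th)}t\leqslant\limsup_{t\downarrow0}\frac{e(x)-e(x-th)}t\leqslant e^o(x;h)\leqslant\sigma(h),
$$
where the third inequality comes from taking $w=x-th$ in the definition of $e^o$.

All members of this chain are thus equal, and the second one is $d^-(-e)(x;-h)$. Since the argument also applies with $Q=X$, we obtain (3.3). Replacing $h$ by $-h$ and changing signs gives (3.4). By (3.3) and (2.1), each of the four sets in (3.5) equals
$$
\{x^*\in X^*:\ \langle x^*,h\rangle\leqslant\sigma(h)\ \text{ for all }h\in X\}.\qquad\square
$$

Let us compare this argument with the original one, which is the only earlier proof of the full statement known to us. The coercivity and compactness arguments in Proposition 3.1(a),(b) are essentially those of [9, Proposition 3.3(a)], and the case $w=x$ of (3.2) is a non-asymptotic form of [9, (3.17)].

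The saving comes from letting $w$ vary, which costs only the inclusion in Proposition 3.1(c). The separate proof of Lipschitz continuity [9, Proposition 3.3(b)] is no longer needed. Neither is the second half of the original proof, devoted to [9, (3.18)]. That half realizes the Clarke derivative along sequences with $x_i+t_ih\in Q$, selects $t_i^2$-minimizers at $x_i$, transfers them to $x$ through the Lipschitz property, and extracts a cluster point of the gradients. In the present proof no minimization tolerance is tied to the step $t$, and the density of $Q$ serves only to make $M_\varepsilon(x)$ nonempty.

**Remark 3.1.** In a Hilbert space $\rho=q$ for every $R$. Then (3.2) is the supergradient inequality for the function $e_\lambda f-q$, whose concavity is well known; compare [8] and [13, Example 10.32]. Inequality (3.2) is the part of this concavity that survives for a uniformly Gâteaux differentiable norm.

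**Remark 3.2.** Under (H), the set $E_{\lambda,Q}f(x)$ itself, and not only its closed convex hull, is independent of $Q$. To see this, indicate the dense set by a superscript. If $(y,z)\in M^X_\varepsilon(x)$ and $Q\ni y_n\to y$, then $(y_n,z)\in M^Q_{2\varepsilon}(x)$ for large $n$. Moreover $q'(y_n-z)\to q'(y-z)$ weak\*, since the duality mapping of a Gâteaux differentiable norm is norm-to-weak\* continuous. Hence $K^Q_\varepsilon(x)\subset K^X_\varepsilon(x)\subset K^Q_{2\varepsilon}(x)$, and intersecting over $\varepsilon>0$ gives $E_{\lambda,Q}f(x)=E_{\lambda,X}f(x)$.

## References

[1] J.M. Borwein, S.P. Fitzpatrick, J.R. Giles, The differentiability of real functions on normed linear space using generalized subgradients, J. Math. Anal. Appl. 128 (1987) 512–534.

[2] P. Cannarsa, C. Sinestrari, Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control, Birkhäuser, Boston, 2004.

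[3] R. Cibulka, M. Fabian, Attainment and (sub)differentiability of the infimal convolution of a function and the square of the norm, J. Math. Anal. Appl. 368 (2010) 538–550.

[4] F.H. Clarke, Generalized gradients and applications, Trans. Amer. Math. Soc. 205 (1975) 247–262.

[5] R. Correa, A. Hantoute, M.A. López, Subdifferential of the supremum via compactification of the index set, Vietnam J. Math. (2020), doi:10.1007/s10013-020-00403-5.

[6] J.M. Danskin, The theory of max-min, with applications, SIAM J. Appl. Math. 14 (1966) 641–664.

[7] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman Scientific and Technical, 1993.

[8] J.-B. Hiriart-Urruty, Ph. Plazanet, Moreau's decomposition theorem revisited, Ann. Inst. H. Poincaré Anal. Non Linéaire S6 (1989) 325–338.

[9] A. Jourani, L. Thibault, D. Zagrodny, Differential properties of the Moreau envelope, J. Funct. Anal. 266 (2014) 1185–1237.

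[10] J.J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[11] H.V. Ngai, J.-P. Penot, Subdifferentiation of regularized functions, Set-Valued Var. Anal. 24 (2016) 167–189.

[12] E.A. Nurminskii, The quasigradient method for the solving of the nonlinear programming problems, Cybernetics 9 (1973) 145–150.

[13] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Grundlehren Math. Wiss., vol. 317, Springer, 1998.

[14] M. Valadier, Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes, C. R. Acad. Sci. Paris Sér. A–B 268 (1969) 39–42.

[15] L. Zajíček, Differentiability of the distance function and points of multivaluedness of the metric projection in Banach space, Czechoslovak Math. J. 33 (1983) 292–308.

[16] L. Zajíček, A generalization of an Ekeland–Lebourg theorem and the differentiability of distance functions, Rend. Circ. Mat. Palermo (2) Suppl. 3 (1984) 403–410.
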